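\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\TR}{(\text{TR-PR})_{s}}
\newenvironment{proof}{\medskip\noindent{\bf Proof.}}{\hfill $\blacksquare$ \par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]

\title{Time-Rescaled Moreau Gradients for Composite Nonsmooth Optimization: Linear Convergence to Near-Stationarity at the Optimal Rate}
\author{Claude}
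\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\sc Abstract.} We study the minimization of a sum $f+g$ of convex functions on a Hilbert space, where $g$ is $G$-Lipschitz, a minimizer lies within distance $R$ of the starting point, and each function is accessed through its proximal map with arbitrary parameter. We propose a splitting method that alternates time-rescaled gradient steps on the two Moreau envelopes while the smoothing parameters shrink geometrically. An indefinite Lyapunov function shows that, for any prescribed $0<\eps<G$ and after a finite initialization, the iterates converge strongly and linearly to a point with a subgradient of norm at most $\eps$. No smoothness, strong convexity or error bound is needed. Every rate larger than $(G-\eps)/(G+\eps)$ per iteration is achieved. In infinite dimension, no algorithm, even a randomized one, has a worst-case rate smaller than this number. In particular, to leading order as $\gamma\to0$, bringing the gradient of the Moreau envelope $(f+g)_\gamma$ below $\eps$ costs exactly $\log(R/(\gamma\eps))/\artanh(\eps/G)$ proximal evaluations. The results extend to sums of two maximally monotone operators, one of which has bounded range, and have a dual form for bounded domains.

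\section{Introduction}

\subsection{Problem and motivation}

Throughout, $\cH$ is a real Hilbert space. We consider the composite problem
\begin{equation}\label{pb}
\min_{x\in\cH}\;F(x):=f(x)+g(x),
\end{equation}
where $f:\cH\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $g:\cH\to\mathbb R$ is convex and $G$-Lipschitz. Basis pursuit and robust principal component analysis are of this form. The proximal maps of $f$ and $g$ are available for every parameter, but that of $F$ is not. One evaluation of either map is a \emph{call}. We write $R$ for a bound on the distance from the starting point $x_0$ to a minimizer.

For $\eps>0$, the set of $\eps$-stationary points is
\[
S_\eps:=\{x\in\cH:\ \dist(0,\partial F(x))\le\eps\}.
\]
Its elements are the exact minimizers of the tilted functions $F-\langle w,\cdot\rangle$ with $\|w\|\le\eps$. Our aim is to determine how fast a splitting method can approach $S_\eps$. We show that it can do so linearly on every instance, and we find the best possible rate.

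\subsection{Moreau envelope smoothing and time rescaling}

For $\gamma>0$, the Moreau envelope of a proper convex lower semicontinuous function $\varphi$ is $\varphi_\gamma(x)=\min_y\{\varphi(y)+\frac1{2\gamma}\|x-y\|^2\}$, and the minimum is attained at $\prox_{\gamma\varphi}(x)$. We use the following classical facts \cite{BC}:
\begin{enumerate}
\item $\nabla\varphi_\gamma(x)=\gamma^{-1}(x-\prox_{\gamma\varphi}(x))$ belongs to $\partial\varphi(\prox_{\gamma\varphi}(x))$;
\item $\nabla\varphi_\gamma$ is $1/\gamma$-Lipschitz;
\item $\|\nabla\varphi_\gamma(x)\|\le\dist(0,\partial\varphi(x))$.
\end{enumerate}
Thus $\|\nabla F_\gamma(x)\|\le\eps$ certifies that $x$ is within distance $\gamma\eps$ of $S_\eps$.

Inertial dynamics driven by an envelope, or by a Yosida approximation, with a time-varying parameter were developed by Attouch and Cabot \cite{AC}, Attouch and Peypouquet \cite{AP}, and Attouch and L\'aszl\'o \cite{AL}. Bo\c t and Karapetyants \cite{BK} added time rescaling. Le and Simonetto \cite{LS} studied the high-resolution system
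\[
\ddot x+\frac\alpha t\dot x+\beta\frac{\mathrm d}{\mathrm dt}\big[\eta(t)\nabla F_{\gamma(t)}(x)\big]+\Big(1+\frac\beta t\Big)\eta(t)\nabla F_{\gamma(t)}(x)=0 .
\]
For $\eta(t)=t^p$ and $\gamma(t)=ct^{p+2}$ with $0\le p<\alpha-3$, they proved $\|\nabla F_{\gamma(t)}(x(t))\|=o(t^{-p-2})$. This polynomial rate can be made arbitrarily fast. They left the extension to composite problems open.

That extension meets two obstacles. First, $\nabla F_\gamma$ cannot be evaluated. Second, the measure $\|\nabla F_\gamma\|$ weakens as $\gamma$ grows, since the starting point already satisfies $\|\nabla F_\gamma(x_0)\|\le R/\gamma$. The question to settle is therefore the number of calls needed to make $\|\nabla F_\gamma\|$ small for a prescribed, possibly very small, $\gamma$.

\subsection{Splitting methods and small residuals}

The Peaceman--Rachford and Douglas--Rachford methods \cite{PR,LM} produce points $a,b$ and subgradients $v\in\partial f(a)$, $u\in\partial g(b)$. Halpern's anchoring gives them the rate $O(1/n)$ for the fixed-point residual \cite{Lieder,Kim}, which is optimal for nonexpansive maps \cite{ParkRyu}. It yields $\|u+v\|\le\eps$ and $\|a-b\|\le\delta$ after $O(G/\eps+R/\delta)$ calls (Lemma~\ref{lem:halpern}). For function values, the optimal order with proximal oracles is $GR/n$ \cite{WS}. Recent optimal bounds for augmented Lagrangian methods can be found in \cite{SGW}. Linear rates are known under additional regularity, such as strong convexity and smoothness \cite{GB} or sharpness \cite{AHLL}.

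The idea of shrinking a proximal parameter geometrically to make gradients small comes from the recursive regularization of Allen-Zhu \cite{AZ}; see also \cite{Foster,LOZ,KMZ}. Davis and Drusvyatskiy \cite{DD} applied it to the envelope gradient with a stochastic subgradient oracle, and obtained $O(\eps^{-2}\log^3(1/\eps))$ queries for fixed $\gamma$. That analysis adds up the errors of the successive stages, which costs extra logarithms. With a subgradient oracle, $S_\eps$ itself cannot be reached in finitely many steps \cite{KS}.

Geometric schedules also have a long history of their own. They give linear rates for subgradient methods on sharp functions \cite{Goffin}. They are widely used for the penalty parameter of ADMM \cite{LCM,CWE}, where they force the iterates to converge, possibly to a nonoptimal point. The convergence theory of nonstationary Douglas--Rachford splitting in \cite{LT} keeps the steps bounded away from zero. We know of no earlier result that identifies the optimal rate of approach to $S_\eps$ for \eqref{pb}.

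\subsection{Our method: alternating time-rescaled gradients with shrinking smoothing}

Given $s\in(0,1)$ and $\lambda_0>0$, set
\[
\rho=\frac{1-s}{1+s},\qquad \lambda_k=\lambda_0\rho^k,\qquad \mu_k=(1+s)\lambda_k .
\]
We propose the following time-rescaled Peaceman--Rachford method:
\[
\boxed{\;
\begin{aligned}
z_{k+1}&=p_k-(1+\rho)\,\lambda_k\,\nabla f_{\lambda_k}(p_k),\\
p_{k+1}&=z_{k+1}-(1+\rho)\,\mu_{k+1}\,\nabla g_{\mu_{k+1}}(z_{k+1}).
\end{aligned}\;}
\qquad\TR
\]
One iteration makes two calls. The parameters play the following roles:
\begin{itemize}
\item $\lambda_k$ and $\mu_k$ are the smoothing parameters of $f$ and $g$;
\item $(1+\rho)\lambda_k$ and $(1+\rho)\mu_k$ rescale the gradients, in a fixed proportion to the smoothing;
\item $s$ sets both the linear rate $\rho$ and the stationarity level of the limit, which is about $sG$.
\end{itemize}

\noindent\textbf{Particularizations and links to existing methods.} For $s=0$, the scheme is the Peaceman--Rachford method \cite{PR,LM}. For two indicator functions, the smoothing parameters drop out, and one obtains alternating projections with relaxation $2/(1+s)$. For two subspaces, F\"alt and Giselsson \cite{FG} showed that this relaxation is optimal when $s$ is the sine of the Friedrichs angle. It is the analogue of Young's optimal over-relaxation \cite{Young}. The new point is that, when the smoothing shrinks at the matching speed, the same rate holds on nonlinear problems with no angle condition.

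\medskip
\noindent\textbf{Contribution of the paper}
\begin{enumerate}
\item \textbf{Linear convergence without regularity.} The indefinite quantity $\|u+v\|^2-s^2\|u\|^2$ is nonincreasing along $\TR$, so the residual does not accumulate across scales. When $F$ has a minimizer and $0<\eps<G$, this gives linear convergence to a point of $S_\eps$ at any rate larger than $(G-\eps)/(G+\eps)$, after a finite initialization (Theorems~\ref{thm:main} and~\ref{thm:init}).
\item \textbf{The exact complexity.} In infinite dimension, no deterministic or randomized method has a smaller worst-case rate. For three stationarity criteria we determine the number of calls, including its leading constant (Theorem~\ref{thm:opt}). For instance, when $\eps\le G/2$ and $\delta\le\eps R/G$, the bound $O(G/\eps+R/\delta)$ above is replaced by
\[
\frac{\Lambda+O(1+\sqrt\Lambda)}{\artanh(\eps/G)},\qquad\Lambda=\log\frac{\eps R}{G\delta},
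\]
and at least $\Lambda/\artanh(\eps/G)$ calls are necessary. The exact optimal rate for sharp problems follows (Corollary~\ref{cor:sharp}).
\item \textbf{Extension to maximally monotone operators.} The same complexity holds for $0\in Ax+Bx$ when $B$ has bounded range. The upper bounds allow composition with a linear operator. A dual statement covers bounded domains, where the smoothing parameters grow (Section~\ref{sec:mono}).
\end{enumerate}

\subsection{Paper outline}
Section~\ref{sec:reform} rewrites $\TR$ in terms of points and subgradients. Section~\ref{sec:conv} contains the Lyapunov analysis. Section~\ref{sec:opt} proves optimality. Section~\ref{sec:mono} treats maximally monotone operators. Section~\ref{sec:disc} compares growing and shrinking smoothing parameters, and Section~\ref{sec:concl} concludes.

\section{Wellposedness and reformulation of $\TR$}\label{sec:reform}

The envelope gradients are defined everywhere, so $\TR$ generates a unique sequence from any $p_0$. We start it from a pair $(b_0,u_0)$ with $u_0\in\partial g(b_0)$, by setting $p_0=b_0-\mu_1u_0$. For $k\ge0$, define
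\begin{align*}
a_{k+1}&=\prox_{\lambda_kf}(p_k), & v_{k+1}&=\nabla f_{\lambda_k}(p_k)\in\partial f(a_{k+1}),\\
b_{k+1}&=\prox_{\mu_{k+1}g}(z_{k+1}), & u_{k+1}&=\nabla g_{\mu_{k+1}}(z_{k+1})\in\partial g(b_{k+1}).
\end{align*}

\begin{lemma}\label{lem:reform}
For every $k\ge0$,
\begin{align}
a_{k+1}-b_k&=-\lambda_k\big(v_{k+1}+(1-s)u_k\big),\label{link1}\\
b_{k+1}-a_{k+1}&=-\lambda_{k+1}\big(v_{k+1}+(1+s)u_{k+1}\big).\label{link2}
\end{align}
\end{lemma}

\begin{proof}
For $k\ge1$ we have $z_k=b_k+\mu_ku_k$, and hence $p_k=b_k-\mu_{k+1}u_k$. For $k=0$ this is the definition of $p_0$. Since $p_k=a_{k+1}+\lambda_kv_{k+1}$ and $\mu_{k+1}=(1-s)\lambda_k$, we obtain \eqref{link1}. Similarly, $z_{k+1}=a_{k+1}-\lambda_{k+1}v_{k+1}$ and $z_{k+1}=b_{k+1}+\mu_{k+1}u_{k+1}$, which gives \eqref{link2}.
\end{proof}

\section{Convergence properties of $\TR$}\label{sec:conv}

\begin{Assumption}\label{ass:A}
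Let $G,R>0$ and $x_0\in\cH$.
\begin{enumerate}[label=(\roman*)]
\item $f$ is proper, convex and lower semicontinuous, and $g$ is convex and $G$-Lipschitz on $\cH$.
\item $F$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$.
\end{enumerate}
\end{Assumption}

Under (i), we have $\partial F=\partial f+\partial g$, and every subgradient of $g$ has norm at most $G$. Our Lyapunov function involves only the subgradients:
\[
\cV(v,u):=\|v+u\|^2-s^2\|u\|^2 .
\]
It is not sign-definite, but its negative part is at most $s^2G^2$.

\begin{lemma}\label{lem:energy}
Along $\TR$,
\begin{align}
\cV(v_{k+1},u_k)-\cV(v_k,u_k)&=-\frac1{\lambda_k}\langle v_{k+1}-v_k,\,a_{k+1}-a_k\rangle\le0 &&(k\ge1),\label{V1}\\
\cV(v_{k+1},u_{k+1})-\cV(v_{k+1},u_k)&=-\frac{1+s}{\lambda_k}\langle u_{k+1}-u_k,\,b_{k+1}-b_k\rangle\le0 &&(k\ge0).\label{V2}
\end{align}
\end{lemma}

\begin{proof}
Adding \eqref{link1} at index $k$ and \eqref{link2} at index $k-1$ gives
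\begin{equation}\label{astep}
a_{k+1}-a_k=-\lambda_k\,(v_{k+1}+v_k+2u_k)\qquad(k\ge1).
\end{equation}
The left-hand side of \eqref{V1} equals $\langle v_{k+1}-v_k,\,v_{k+1}+v_k+2u_k\rangle$, so the first identity follows.

Next, add \eqref{link1} and \eqref{link2} at index $k$. Since $(1+s)\rho=1-s$ and $1+\rho=2/(1+s)$,
\[
b_{k+1}-b_k=-\frac{\lambda_k}{1+s}\Big(2v_{k+1}+(1-s^2)(u_{k+1}+u_k)\Big).
\]
The left-hand side of \eqref{V2} equals $\langle u_{k+1}-u_k,\,2v_{k+1}+(1-s^2)(u_{k+1}+u_k)\rangle$, so the second identity follows. The two inequalities express the monotonicity of $\partial f$ and $\partial g$.
\end{proof}

The next theorem shows that $\TR$ refines any approximate solution. It does not require $F$ to have a minimizer.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:A}(i) holds. Let $s\in(0,1)$, $\lambda_0>0$, $v_0\in\partial f(a_0)$ and $u_0\in\partial g(b_0)$, and set
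\[
\eps_*:=\bigg(\|u_0+v_0\|^2+\Big(sG+\frac{\|a_0-b_0\|}{\lambda_0}\Big)^2\bigg)^{1/2}.
\]
Then $(a_k)$ and $(b_k)$ converge strongly to a common limit $x_\infty$, and for all $k\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $\|u_k+v_k\|\le\eps_*$ and $\|a_k-b_k\|\le2\eps_*\lambda_k$.
\item $\|a_k-x_\infty\|\le\frac{1+s}{s}\,\eps_*\lambda_k$ and $\|a_k-b_0\|\le\frac{1+s}{s}\,\eps_*\lambda_0$.
\item $x_\infty\in S_{\eps_*}$.
\item $\|\nabla F_\gamma(a_k)\|\le\eps_*+\|a_k-x_\infty\|/\gamma$ for every $\gamma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the Lyapunov function after one call. Lemma~\ref{lem:energy} then controls all the residuals, and these control the lengths of the steps.

Set $r=v_1+u_0$, $r_0=v_0+u_0$ and $w=su_0-(a_0-b_0)/\lambda_0$. By \eqref{link1}, $a_1-a_0=-\lambda_0(r-w)$, while $v_1-v_0=r-r_0$. Monotonicity of $\partial f$ gives $\langle r-r_0,r-w\rangle\le0$. Therefore
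\[
\|r\|^2\le\langle r,r_0+w\rangle-\langle r_0,w\rangle\le\tfrac12\|r\|^2+\tfrac12\|r_0\|^2+\tfrac12\|w\|^2 ,
\]
that is, $\|r\|^2\le\|r_0\|^2+\|w\|^2$. Expanding $\|w\|^2$ and using $\|u_0\|\le G$, we find
\[
\cV(v_1,u_0)\le\|r_0\|^2+2sG\frac{\|a_0-b_0\|}{\lambda_0}+\frac{\|a_0-b_0\|^2}{\lambda_0^2}=\eps_*^2-s^2G^2 .
\]
By Lemma~\ref{lem:energy}, this bound holds for all the later values of $\cV$. Since $\|u_k\|\le G$,
\begin{equation}\label{resid}
\|v_{k+1}+u_k\|\le\eps_*\quad\text{and}\quad\|v_{k+1}+u_{k+1}\|\le\eps_*\qquad(k\ge0).
\end{equation}
As $sG\le\eps_*$, item (i) follows from \eqref{link2} and \eqref{resid}.

In the same way, \eqref{link1} gives $\|a_1-b_0\|\le2\eps_*\lambda_0$, and \eqref{astep} gives $\|a_{k+1}-a_k\|\le2\eps_*\lambda_k$ for $k\ge1$. Because $2/(1-\rho)=(1+s)/s$, summing proves (ii) and the convergence of $(a_k)$. By (i), $(b_k)$ has the same limit.

The sequences $(u_k)$ and $(v_k)$ are bounded, so along a subsequence they converge weakly to some $u$ and $v$. The graph of a maximally monotone operator is sequentially closed for the strong-weak topology. Hence $v\in\partial f(x_\infty)$ and $u\in\partial g(x_\infty)$. Weak lower semicontinuity of the norm gives $\|u+v\|\le\eps_*$, which is (iii).

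Finally, $\|\nabla F_\gamma(x_\infty)\|\le\eps_*$ by (iii), and $\nabla F_\gamma$ is $1/\gamma$-Lipschitz. This proves (iv).
\end{proof}

\begin{remark}\rm
In many applications, a minimizer $a_0$ of $f$ and a minimizer $b_0$ of $g$ are known. One can then take $u_0=v_0=0$, so that $\eps_*=sG+\|a_0-b_0\|/\lambda_0$, and no initialization is needed.
\end{remark}

In general, we obtain the starting data from the following result of Lieder \cite{Lieder}; see also \cite{Kim}. If $T:\cH\to\cH$ is nonexpansive with a fixed point $y^*$, and $y_{j+1}=\frac1{j+2}y_0+\frac{j+1}{j+2}Ty_j$, then
\begin{equation}\label{lieder}
\|y_j-Ty_j\|\le\frac{2\|y_0-y^*\|}{j+1}\qquad(j\ge0).
\end{equation}

\begin{lemma}\label{lem:halpern}
Under Assumption~\ref{ass:A}, let $\lambda>0$ and let $m\ge1$ be an integer. With $2m$ calls, one can compute $v_0\in\partial f(a_0)$ and $u_0\in\partial g(b_0)$ such that
\[
\|a_0-b_0\|=\lambda\|u_0+v_0\|\le\frac{R+\lambda G}{m},\qquad\|b_0-x^*\|\le R+\lambda G .
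\]
\end{lemma}

\begin{proof}
Take $y_0=x_0$ and the nonexpansive map $T=(2\prox_{\lambda f}-I)(2\prox_{\lambda g}-I)$. Choose $u^*\in\partial g(x^*)$ with $-u^*\in\partial f(x^*)$. Then $y^*=x^*+\lambda u^*$ is a fixed point of $T$, with $\prox_{\lambda g}(y^*)=x^*$ and $\|y_0-y^*\|\le R+\lambda G$. For $y=y_{m-1}$, set
\[
b_0=\prox_{\lambda g}(y),\quad u_0=\frac{y-b_0}\lambda,\quad a_0=\prox_{\lambda f}(b_0-\lambda u_0),\quad v_0=\frac{b_0-\lambda u_0-a_0}{\lambda}.
\]
Then $y-Ty=2(b_0-a_0)=2\lambda(u_0+v_0)$, and \eqref{lieder} gives the first claim. By induction, $\|y_j-y^*\|\le\|y_0-y^*\|$ for all $j$. The second claim follows because $\prox_{\lambda g}$ is nonexpansive.
\end{proof}

\begin{theorem}\label{thm:init}
Under Assumption~\ref{ass:A}, let $s\in(0,1)$, let $m\ge3/s$ be an integer, and set $\bar\eps=G(s+3/m)$. Run $\TR$ from the data of Lemma~\ref{lem:halpern}, with $\lambda_0=\lambda=R/G$. Then $(a_k)$ converges to some $x_\infty\in S_{\bar\eps}$, and for every $k\ge1$, that is, after $2m+2k$ calls:
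\begin{enumerate}[label=(\roman*)]
\item $\|u_k+v_k\|\le\bar\eps$ and $\|a_k-b_k\|\le2(\bar\eps/G)R\rho^k$.
\item $\|a_k-x_\infty\|\le4R\rho^k$.
\item $\|\nabla F_\gamma(a_k)\|\le\bar\eps+4R\rho^k/\gamma$ for every $\gamma>0$.
\item $F(a_k)-\min F\le10\,\bar\eps R$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\|u_0+v_0\|=\|a_0-b_0\|/\lambda_0\le2G/m$. The triangle inequality in $\mathbb R^2$ yields
\[
\eps_*\le G\Big(s+\frac{2\sqrt2}{m}\Big)\le\bar\eps\le2sG .
\]
Thus $\frac{1+s}s\eps_*\lambda_0\le4R$, and items (i)--(iii) follow from Theorem~\ref{thm:main}. Moreover, $\|a_k-x^*\|\le\|a_k-b_0\|+\|b_0-x^*\|\le6R$. By convexity and the Lipschitz bound on $g$,
\begin{align*}
F(a_k)-F(x^*)&\le\langle v_k,a_k-x^*\rangle+\langle u_k,b_k-x^*\rangle+G\|a_k-b_k\|\\
&\le\langle u_k+v_k,a_k-x^*\rangle+2G\|a_k-b_k\|\le6\bar\eps R+4\bar\eps R .
\end{align*}
This is (iv).
\end{proof}

Given $0<\eps<G$, any $s<\eps/G$ satisfies $\bar\eps\le\eps$ for $m$ large. Hence $S_\eps$ can be approached at every rate $\rho>(G-\eps)/(G+\eps)$.

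\section{Optimality of $\TR$}\label{sec:opt}

An \emph{algorithm with $n$ calls} knows $G$, $R$, $x_0$ and the tolerances. At each of at most $n$ steps it selects one of the two functions, a point and a positive parameter, and it receives the corresponding proximal point. Its choices and its output are arbitrary measurable functions of the previous answers and of a random seed. We consider three tasks, each with its own logarithmic range $\Lambda$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c p{0.6\linewidth} l}
\hline
\textbf{Task} & \textbf{Required output} & \textbf{Range}\\
\hline
(D) & $x$ with $\dist(x,S_\eps)\le\delta$ & $\Lambda=\log\frac R\delta$\\
(K) & $v\in\partial f(a)$ and $u\in\partial g(b)$ with $\|u+v\|\le\eps$, $\|a-b\|\le\delta$ & $\Lambda=\log\frac{\eps R}{G\delta}$\\
(M) & $x$ with $\|\nabla F_\gamma(x)\|\le\eps$ & $\Lambda=\log\frac R{\gamma\eps}$\\
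\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:opt}
Let $0<\eps<G$, and set
\[
h=\artanh\frac\eps G=\frac12\log\frac{G+\eps}{G-\eps}.
\]
Consider any of the tasks (D), (K), (M), with $\Lambda\ge0$.
\begin{enumerate}[label=(\roman*)]
\item With suitable parameters, the method of Theorem~\ref{thm:init} solves the task on every instance satisfying Assumption~\ref{ass:A}. For fixed $\eps/G$, it uses $(1+o(1))\Lambda/h$ calls as $\Lambda\to+\infty$. If $\eps\le G/2$, it uses at most
\[
\frac{\Lambda+20\sqrt\Lambda+37}{h}
\]
calls, for every $\Lambda\ge0$.
\item Suppose that $\cH$ is separable and infinite-dimensional, and let $n<\Lambda/h$ and $\pi>0$. For every algorithm with $n$ calls, there is an instance satisfying Assumption~\ref{ass:A} on which it succeeds with probability at most $\pi$. In this instance, both $f$ and $g$ are $G$-Lipschitz.
\end{enumerate}
\end{theorem}

By (ii), the worst-case distance to $S_\eps$ after $n$ calls is at least $Re^{-hn}$. So $e^{-2h}=(G-\eps)/(G+\eps)$ is exactly the infimum of the achievable linear rates per pair of calls.

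\subsection{Proof of the upper bound}

Set $\sigma=\eps/G$ and
\[
m=\Big\lceil\frac{8+\sqrt\Lambda}{\sigma}\Big\rceil,\qquad M=m\sigma,\qquad s=\sigma-\frac4m,\qquad k=\Big\lceil\frac{\Lambda+\log(4M)}{2\artanh s}\Big\rceil .
\]
Since $M\ge8$, we have $s\ge4/m$. Theorem~\ref{thm:init} therefore applies, with
\begin{equation}\label{choice}
\bar\eps=\eps-\frac\eps M,\qquad 4\rho^k\le\frac{e^{-\Lambda}}M .
\end{equation}
For (D), we get $\|a_k-x_\infty\|\le Re^{-\Lambda}=\delta$. For (K), we get $\|a_k-b_k\|\le\sigma Re^{-\Lambda}=\delta$. For (M), we get $\|\nabla F_\gamma(a_k)\|\le\bar\eps+\eps/M=\eps$. The number of calls is
\[
n=2m+2k\le2m+2+\frac{\Lambda+\log(4M)}{\artanh s}.
\]
For fixed $\sigma$, we have $m=O(\sqrt\Lambda)$ and $s\to\sigma$ as $\Lambda\to+\infty$. This proves the asymptotic statement.

Now let $\sigma\le1/2$. The derivative of $\artanh$ on $[0,\sigma]$ lies in $[1,4/3]$. Hence $\sigma\le h\le4\sigma/3$ and
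\[
\artanh s\ge h\Big(1-\frac{16}{3M}\Big)\ge\frac h{1+16/M},
\]
where the last inequality uses $M\ge8$. Also, $\log(4M)\le M/2$ and $8+\sqrt\Lambda\le M\le8.5+\sqrt\Lambda$. Therefore
\[
nh\le\frac83\Big(M+\frac12\Big)+\Big(\Lambda+\frac M2\Big)\Big(1+\frac{16}M\Big)\le\Lambda+16\sqrt\Lambda+\frac{19}6M+\frac{28}3\le\Lambda+20\sqrt\Lambda+37 .
\]
This proves Theorem~\ref{thm:opt}(i). \hfill$\blacksquare$

\subsection{A chain of half-spaces}

The hard instance uses a geometric chain, as in Nesterov's lower bounds \cite{Nesterov}. Its links are split between two functions as in \cite{WS}, and it has a margin that hides the unexplored links, as in \cite{CDHS}. What is specific here is the calibration that produces the exact constant.

Fix $s\in(0,1)$, an integer $T\ge2$, a margin $\theta>0$ and orthonormal vectors $e_1,\dots,e_T$. Set $q=\sqrt{(1-s)/(1+s)}$ and $\xi_t=\xi_1q^{t-1}$, where $\xi_1>0$ is chosen so that $\sum_{t=1}^T\xi_t^2=R^2$. Define
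\[
\nu_0=e_1,\quad\beta_0=\xi_1,\qquad\nu_t=\frac{e_{t+1}-qe_t}{\sqrt{1+q^2}},\quad\beta_t=-2\theta\qquad(1\le t\le T-1).
\]
Let $H_t=\{x:\langle\nu_t,x\rangle\ge\beta_t\}$. Let $C_{\rm o}$ and $C_{\rm e}$ be the intersections of the $H_t$ over odd and over even $t$, and let $C=C_{\rm o}\cap C_{\rm e}$. The instance is
\begin{equation}\label{inst}
f=G\dist(\cdot,C_{\rm o}),\qquad g=G\dist(\cdot,C_{\rm e}).
\end{equation}
The point $\sum_t\xi_te_t$ lies in $C$ and has norm $R$. Hence $\argmin F=C$, and Assumption~\ref{ass:A} holds with $x_0=0$.

Normals of the same parity are orthonormal. Consequently, for $C'\in\{C_{\rm o},C_{\rm e}\}$, the projection onto $C'$ is
\begin{equation}\label{proj}
P_{C'}x=x+\sum_t\big(\beta_t-\langle\nu_t,x\rangle\big)_+\,\nu_t ,
\end{equation}
where the sum runs over the indices of the corresponding parity.

\begin{lemma}\label{lem:chain}
The following properties hold.
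\begin{enumerate}[label=(\roman*)]
\item If $v$ is in the span of the odd normals and $u$ is in the span of the even normals, then $\|u+v\|\ge s\max\{\|u\|,\|v\|\}$.
\item $\dist(x,C_{\rm o})+\dist(x,C_{\rm e})\ge s\dist(x,C)$ for every $x\in\cH$.
\item If $n<T$ and $|\langle x,e_t\rangle|\le\theta$ for all $t>n$, then
\[
\dist(x,C)\ge R\Big(\frac{q^{2n}-q^{2T}}{1-q^{2T}}\Big)^{1/2}-3T^{3/2}\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\chi=2q/(1+q^2)=\sqrt{1-s^2}$. Distinct normals are orthogonal unless they are consecutive. We have $|\langle\nu_0,\nu_1\rangle|\le\chi/\sqrt2$, and $|\langle\nu_t,\nu_{t+1}\rangle|=\chi/2$ for $t\ge1$. Write $u=\sum_{t\text{ even}}\phi_t\nu_t$ and $v=\sum_{t\text{ odd}}\phi_t\nu_t$. Using $\sqrt2|\phi_0\phi_1|\le\phi_0^2+\frac12\phi_1^2$ and $|\phi_t\phi_{t+1}|\le\frac12(\phi_t^2+\phi_{t+1}^2)$, we obtain
\[
|\langle u,v\rangle|\le\frac\chi2\Big(\sqrt2|\phi_0\phi_1|+\sum_{t\ge1}|\phi_t\phi_{t+1}|\Big)\le\frac\chi2\big(\|u\|^2+\|v\|^2\big).
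\]
Applying this to unit vectors and rescaling gives $|\langle u,v\rangle|\le\chi\|u\|\|v\|$. Thus $\|u+v\|^2\ge(1-\chi^2)\|u\|^2=s^2\|u\|^2$, and likewise with $v$ in place of $u$.

(ii) Let $p=P_Cx$. As $C$ is polyhedral, $p-x=\sum_t\phi_t\nu_t$ with $\phi_t\ge0$, where $\phi_t>0$ only if $\langle\nu_t,p\rangle=\beta_t$. Let $u$ and $v$ be the even and odd parts of this sum. By \eqref{proj} and the Cauchy--Schwarz inequality,
\[
\|p-x\|^2=\sum_t\phi_t\big(\beta_t-\langle\nu_t,x\rangle\big)\le\|u\|\dist(x,C_{\rm e})+\|v\|\dist(x,C_{\rm o}).
\]
By (i), both $\|u\|$ and $\|v\|$ are at most $\|p-x\|/s$, which proves the claim.

(iii) Any $y\in C$ satisfies $\langle y,e_1\rangle\ge\xi_1$ and $\langle y,e_{t+1}\rangle\ge q\langle y,e_t\rangle-3\theta$. By induction, $\langle y,e_t\rangle\ge\xi_t-3(t-1)\theta$. So $\langle y-x,e_t\rangle\ge\xi_t-3T\theta$ for $n<t\le T$, and
\[
\|y-x\|\ge\Big(\sum_{t>n}\xi_t^2\Big)^{1/2}-3T^{3/2}\theta .
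\]
Summing the geometric series completes the proof.
\end{proof}

\subsection{Proof of the lower bound}

By translation, assume $x_0=0$. We may also assume that the algorithm makes exactly $n$ calls. Since $nh<\Lambda$, we can fix $s\in(\eps/G,1)$ with $q^n>e^{-\Lambda}$. We then fix $T>n$ large and $\theta>0$ small, so that the bound in Lemma~\ref{lem:chain}(iii) exceeds $Re^{-\Lambda}$. It remains to choose the vectors $e_t$.

\medskip\noindent\textbf{Step 1: A simulated run.}
Answer the $j$-th call with the functions \eqref{inst} built from the half-spaces $H_0,\dots,H_{j-1}$ alone. This answer involves only $e_1,\dots,e_j$. Let $y_j$ be the $j$-th query point of this run. Let $y_{n+1}$ be its output point, which is the point $a$ in task (K). Each $y_j$ depends only on the seed and on $e_1,\dots,e_{j-1}$.

Fix an infinite orthonormal sequence in $\cH$. By Bessel's inequality, the inner products of a random vector with its terms tend to zero for every value of the seed, hence in probability. We can therefore choose $e_1,\dots,e_T$ successively, as distinct terms of this sequence, so that
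\[
\mathbb P\Big(|\langle y_j,e_t\rangle|\le\theta\ \text{ for all }j\le\min\{t,n+1\}\Big)\ge1-\frac\pi T\qquad(1\le t\le T).
\]
These vectors are deterministic. With probability at least $1-\pi$, all $T$ events occur. We work on this event from now on.

\medskip\noindent\textbf{Step 2: The simulated run is the true run.}
For $j\le n$ and $t\ge j$, we have $\langle\nu_t,y_j\rangle\ge-\sqrt2\,\theta$, so $y_j\in H_t$. By \eqref{proj}, omitting these half-spaces does not change the projections of $y_j$ onto $C_{\rm o}$ and $C_{\rm e}$. The proximal map of a distance function is determined by the projection:
\[
\prox_{\lambda G\dist(\cdot,C')}(y)=y+\min\Big\{1,\frac{\lambda G}{\|P_{C'}y-y\|}\Big\}(P_{C'}y-y)\qquad(y\notin C'),
\]
and the points of $C'$ are fixed. By induction on $j$, the simulated run coincides with the run on \eqref{inst}. Lemma~\ref{lem:chain}(iii) then gives
\begin{equation}\label{far}
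\dist(y_{n+1},C)>Re^{-\Lambda}.
\end{equation}

\noindent\textbf{Step 3: The output fails.}
If $x\notin C$ and $w\in\partial F(x)$, convexity and Lemma~\ref{lem:chain}(ii) give
\begin{equation}\label{sharp}
\|w\|\dist(x,C)\ge F(x)\ge sG\dist(x,C).
\end{equation}
Since $sG>\eps$, it follows that $S_\eps=C$. So \eqref{far} rules out (D). It also rules out (M), because success would place $y_{n+1}$ within distance $\gamma\eps=Re^{-\Lambda}$ of $S_\eps$.

For (K), suppose that $v\in\partial f(a)$, $u\in\partial g(b)$ and $\|u+v\|\le\eps$, with $a=y_{n+1}$. The vectors $v$ and $u$ lie in the spans of the odd and even normals, respectively. By Lemma~\ref{lem:chain}(i), both have norm at most $\eps/s<G$. Outside a closed convex set, every subgradient of its distance function has norm one. Hence $a\in C_{\rm o}$ and $b\in C_{\rm e}$. By Lemma~\ref{lem:chain}(ii) and \eqref{far},
\[
\|a-b\|\ge\dist(a,C_{\rm e})\ge s\dist(a,C)>\frac\eps GRe^{-\Lambda}=\delta .
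\]
This proves Theorem~\ref{thm:opt}(ii). \hfill$\blacksquare$

\medskip
On sharp problems, the method converges to an exact minimizer, and its rate remains optimal.

\begin{corollary}\label{cor:sharp}
Let $0<\kappa<G$ and $0<\delta\le R$. Consider the instances that satisfy Assumption~\ref{ass:A} and
\[
F(x)-\min F\ge\kappa\dist(x,\argmin F)\qquad\forall x\in\cH .
\]
For the task of coming within distance $\delta$ of $\argmin F$, both parts of Theorem~\ref{thm:opt} hold on this class, with $\eps=\kappa$ and $\Lambda=\log(R/\delta)$.
\end{corollary}

\begin{proof}
Sharpness implies $S_{\bar\eps}=\argmin F$ whenever $\bar\eps<\kappa$, and this inequality holds by \eqref{choice}. The hard instance belongs to the class by \eqref{sharp}.
\end{proof}

\section{Extension to maximally monotone operators}\label{sec:mono}

For a maximally monotone operator $A$, we write $J_{\lambda A}=(I+\lambda A)^{-1}$ for its resolvent and $A_\lambda=\lambda^{-1}(I-J_{\lambda A})$ for its Yosida approximation. We now consider the inclusion $0\in Ax+Bx$. A call is one evaluation of a resolvent of $A$ or $B$, and the method reads
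\[
z_{k+1}=p_k-(1+\rho)\lambda_kA_{\lambda_k}(p_k),\qquad p_{k+1}=z_{k+1}-(1+\rho)\mu_{k+1}B_{\mu_{k+1}}(z_{k+1}).
\]

\begin{Assumption}\label{ass:B}
Let $G,R>0$ and $x_0\in\cH$.
\begin{enumerate}[label=(\roman*)]
\item $A$ and $B$ are maximally monotone, and every element of the range of $B$ has norm at most $G$.
\item $A+B$ has a zero $x^*$ with $\|x^*-x_0\|\le R$.
\end{enumerate}
\end{Assumption}

\begin{theorem}\label{thm:mono}
Replace Assumption~\ref{ass:A} by Assumption~\ref{ass:B}, and $\partial f$, $\partial g$, $\partial F$, $\nabla F_\gamma$ by $A$, $B$, $A+B$, $(A+B)_\gamma$. Then Theorem~\ref{thm:main}, Theorem~\ref{thm:init}(i)--(iii) and Theorem~\ref{thm:opt} remain valid.
\end{theorem}

\begin{proof}
A maximally monotone operator with bounded range has full domain, so $A+B$ is maximally monotone \cite{BC}. The three facts listed in Section~1.2 hold for Yosida approximations, and reflected resolvents are nonexpansive \cite{BC}. Apart from these properties, the proofs of the upper bounds use only monotonicity, the strong-weak closedness of the graphs, and the bound $\|u\|\le G$. The lower bound is already attained on subdifferentials.
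\end{proof}

So convex minimization and monotone inclusions have the same optimal rate, including the constant.

\subsection{Composition with a linear operator}

Let $\cK$ be a Hilbert space and $L:\cH\to\cK$ a linear operator with $\|L\|\le1$. A general nonzero bounded $L$ is reduced to this case by rescaling, which replaces $G$ by $G\|L\|$.

\begin{corollary}\label{cor:L}
Let $A$ on $\cH$ and $B$ on $\cK$ be maximally monotone, with the range of $B$ bounded by $G$. Suppose that $A+L^*BL$ has a zero within distance $R$ of $x_0$. Then Theorem~\ref{thm:opt}(i) holds for this operator, with a bounded number of products by $L$ and $L^*$ per call. Task (K) becomes: find $v\in Aa$ and $u\in Bb$ with $\|v+L^*u\|\le\eps$ and $\|La-b\|\le\delta$.
\end{corollary}

\begin{proof}
We use the lifting of O'Connor and Vandenberghe \cite{OV}. Let $Q=(I-LL^*)^{1/2}$, and define $W:\cH\times\cK\to\cK$ by $W(x,\zeta)=Lx+Q\zeta$, so that $WW^*=I$. Set $\tilde A(x,0)=Ax\times\cK$, $\tilde A(x,\zeta)=\emptyset$ for $\zeta\ne0$, and $\tilde B=W^*BW$. Both operators are monotone, and direct substitution gives
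\[
J_{\lambda\tilde A}(x,\zeta)=(J_{\lambda A}x,0),\qquad J_{\mu\tilde B}=I-W^*(I-J_{\mu B})W .
\]
They are therefore maximal, and the range of $\tilde B$ is bounded by $G$. Moreover,
\[
(\tilde A+\tilde B)(x,0)=(A+L^*BL)x\times\cK .
\]
Apply Theorem~\ref{thm:mono} from the point $(x_0,0)$. The lifted iterates have the form $\tilde a_k=(a_k,0)$ and $\tilde u_k=W^*u_k$, where $u_k\in Bb_k$ and $b_k=W\tilde b_k$. Taking first components in the residual, and applying $W$ to $\tilde a_k-\tilde b_k$, gives (D) and (K). Since $B$ has full domain, $A+L^*BL$ is maximally monotone, and (M) follows as in Theorem~\ref{thm:main}(iv).

Finally, every second component that occurs has the form $Q\zeta$ and can be stored as $\zeta$. Since $W(x,Q\zeta)=Lx+\zeta-LL^*\zeta$, the operator $Q$ is never evaluated.
\end{proof}

\begin{remark}\rm
Consider $\min\{\varphi(x):Lx=c\}$, where $\varphi$ is proper, convex and lower semicontinuous, with domain in the ball of radius $D$ about the origin. Suppose that there is a solution with a Lagrange multiplier of norm at most $Y$. Apply Corollary~\ref{cor:L} to the dual inclusion $0\in c-L\,\partial\varphi^*(-L^*y)$, starting from $y=0$. For $\delta\le D/2$ and $\eps\le\delta Y/D$, it produces $(x,y)$ with
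\[
\|Lx-c\|\le\delta,\qquad\dist\big(0,\partial\varphi(x)+L^*y\big)\le\eps
\]
in $O\big(\frac D\delta(1+\log\frac{\delta Y}{D\eps})\big)$ calls. The stationarity tolerance enters only through a logarithm.
\end{remark}

\subsection{Bounded domains and growing parameters}

\begin{theorem}\label{thm:dual}
Consider the pairs of maximally monotone operators such that the domain of $A$ lies in the ball of radius $D$ about the origin, and such that $v^*\in Ax^*\cap(-Bx^*)$ for some $x^*$ and some $v^*$ with $\|v^*\|\le Y$. Let $0<\delta<D$ and $0<\eps\le\delta Y/D$. For task (K) on this class, the upper and lower bounds of Theorem~\ref{thm:opt} hold with
\[
h=\artanh\frac\delta D,\qquad\Lambda=\log\frac{\delta Y}{D\eps},
\]
the condition $\eps\le G/2$ being replaced by $\delta\le D/2$. The lower bound is attained on subdifferentials.
\end{theorem}

\begin{proof}
Following Attouch and Th\'era \cite{AT}, set $\hat A=-B^{-1}(-\,\cdot)$ and $\hat B=A^{-1}$. This is a bijection from the present class onto the class of Assumption~\ref{ass:B} with $(G,R,x_0)=(D,Y,0)$. The bijection and its inverse preserve subdifferentials. By the identity $J_{\mu A^{-1}}(z)=z-\mu J_{\mu^{-1}A}(z/\mu)$, a call to $\hat B$ with parameter $\mu$ is equivalent to a call to $A$ with parameter $1/\mu$. The same is true of $\hat A$ and $B$.

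Now $v\in Aa$ and $u\in Bb$ if and only if $(\hat a,\hat v)=(-u,-b)$ and $(\hat b,\hat u)=(v,a)$ lie in the graphs of $\hat A$ and $\hat B$. For these pairs, $\hat u+\hat v=a-b$ and $\hat a-\hat b=-(u+v)$. The two tolerances are thus exchanged, and Theorem~\ref{thm:mono} applies.
\end{proof}

\section{Discussion on growing vs. shrinking smoothing parameters}\label{sec:disc}

We can now say what remains of the arbitrarily fast rates of \cite{LS} when only the two proximal maps are available.

\smallskip\noindent\textbf{Large parameters.} For a large parameter, the envelope gradient cannot be reduced uniformly by more than a factor of two below its trivial bound $R/\gamma$.

\begin{corollary}\label{cor:large}
Let $\cH$ be separable and infinite-dimensional, and let $n\ge1$, $\gamma\ge nR/G$ and $\pi>0$. For every algorithm with $n$ calls, there is an instance satisfying Assumption~\ref{ass:A} on which the output $x$ satisfies $\|\nabla F_\gamma(x)\|>R/(2\gamma)$ with probability at least $1-\pi$.
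\end{corollary}

\begin{proof}
Take $\eps=R/(2\gamma)\le G/(2n)$ in task (M), so that $\Lambda=\log2$. By convexity of $\artanh$ on $[0,1)$, we have $nh\le\artanh(1/2)<\log2$. Theorem~\ref{thm:opt}(ii) applies.
\end{proof}

This covers the schedules $\gamma=cn^{p+2}$, $p\ge0$, for large $n$. It does not contradict \cite{LS}, whose little-$o$ estimates concern one fixed function and use the proximal map of the whole objective.

\smallskip\noindent\textbf{The price of speed.} Theorem~\ref{thm:dual} gives the meaningful form of acceleration by growing parameters. On a bounded domain, they drive the residual $\|u+v\|$ to zero at any prescribed geometric rate $e^{-h}$ per call. The infimum of the gaps $\|a-b\|$ that can be guaranteed at that speed is $D\tanh h$. With shrinking parameters and a Lipschitz term, the roles are reversed: the gap vanishes at rate $e^{-h}$, and the price is the residual $G\tanh h$.

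\smallskip\noindent\textbf{The continuous-time origin of the Lyapunov function.} Let $\gamma(t)=s^2(T-t)$. Suppose that $x$ is locally absolutely continuous on $[0,T)$ and satisfies, almost everywhere,
\[
\dot x(t)+\partial f(x(t))+u(t)\ni0,\qquad u(t)=\nabla g_{\gamma(t)}(x(t)).
\]
Denote by a superscript $+$ the shift of time by $\tau>0$. Monotonicity of $\partial f$, and then of $\partial g$, gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|x^+-x\|^2\le-\langle u^+-u,\gamma^+u^+-\gamma u\rangle\le\frac{s^2\tau}2\big(\|u^+\|^2-\|u\|^2\big).
\]
Integrate this inequality, divide by $\tau^2$ and let $\tau\to0$. It follows that $\|\dot x\|^2-s^2\|u\|^2$ is nonincreasing on the set where $x$ is differentiable. This quantity is $\cV$. After the change of time $t=T(1-e^{-t'})$, the gradients are rescaled by $Te^{-t'}$, in a fixed proportion to $\gamma$. The system of \cite{LS} has the same proportionality in the variable $\log t$, with both quantities growing.

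\section{Conclusion}\label{sec:concl}

For a sum of two convex functions, one of them $G$-Lipschitz, alternating time-rescaled Moreau gradient steps with shrinking parameters converge linearly to an $\eps$-stationary point. In infinite dimension, the infimum of the worst-case rates over all proximal algorithms is $(G-\eps)/(G+\eps)$ per pair of calls, and our method comes arbitrarily close to it. The same holds for maximally monotone operators, one of which has bounded range.

Several questions remain. Our bounds on the number of calls differ by a term of order $(1+\sqrt\Lambda)/h$, and we do not know whether the infimum rate itself is attained. The lower bound is dimension-free, so faster methods may exist in small dimension. It would also be useful to include a smooth third term, treated by forward steps, and to allow inexact or stochastic proximal evaluations.

\end{document}
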